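# Totally Asynchronous Relaxation for Strictly Convex Network Flow Problems with Nonunique Optimal Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dual relaxation for the single commodity strictly convex network flow problem under total asynchronism, assuming that a dual optimal solution exists but not that it is unique. We show that in every bounded run of the method of Bertsekas and El Baz, the coordinatewise lower and upper limits of the prices are both optimal. We also determine exactly the problems for which the nearest point version of that method always converges. We then modify the method so that every node computes, and stops a fixed positive distance short whenever it lowers its price. However small this distance is, the prices converge to an exact dual optimal solution from every starting point, with no bound on the delays.

## 1. Introduction

Let a directed graph without loops have nodes $1,\dots,N$, $N\ge2$, and arc set $A$. Given supplies $b_i$ and arc costs $g_{ij}:\mathbb R\to(-\infty,\infty]$, we seek arc flows $f_{ij}$ that

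$$\text{minimize}\ \sum_{(i,j)\in A}g_{ij}(f_{ij})\quad\text{subject to}\quad \sum_{(i,j)\in A}f_{ij}-\sum_{(m,i)\in A}f_{mi}=b_i,\quad i=1,\dots,N. \tag{1}$$

We keep the standing assumptions of Bertsekas and El Baz [1]: the problem is feasible, each $g_{ij}$ is strictly convex and lower semicontinuous, and each conjugate $g_{ij}^*$ is real valued. Then (1) has a unique optimal solution $f^*$, and $g_{ij}^*$ is continuously differentiable. The dual problem is the unconstrained minimization of

$$q(p)=\sum_{(i,j)\in A}g_{ij}^*(p_i-p_j)-\sum_i b_ip_i , \tag{2}$$

and a price vector $p$ solves it if and only if

$$\nabla g_{ij}^*(p_i-p_j)=f_{ij}^*\qquad\text{for all }(i,j)\in A \tag{3}$$

(see [1], [2]). We write $Q^*$ for the set of dual optimal solutions, and $P^*=\{p\in Q^*\mid p_N=0\}$.

In the asynchronous relaxation method (ARM) of [1], the price $p_N$ is held at zero. Every other node repeatedly minimizes $q$ over its own price, using possibly outdated prices of its neighbors. The computation is *totally asynchronous*: it is required only that no node stops and that old information is eventually replaced. The main result of [1], Proposition 3, assumes that $P^*$ is nonempty and compact, and places all limit points between the least and the greatest element of $P^*$. This gives convergence when $P^*$ is a single point. Otherwise convergence is proved in [1] only for special starting points and choices of minimizer, and a three-node example shows that the ARM can cycle among nonoptimal vectors.

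Later work deals with multiple solutions mainly by restricting the asynchronism. Bertsekas, Hosein and Tseng [3] allow any order of relaxation, but no delays. The closest result to ours is that of Tseng, Bertsekas and Tsitsiklis [4] (see also [5, Chapter 7]). They prove convergence without uniqueness for a damped iteration, provided that the delays and the times between computations are bounded. Asynchronous gradient steps and the exchange of partial updates are treated in [6] and [7]; as far as we know, these results require uniqueness or a suitably ordered starting point. Among general fixed point methods, the analysis in [8] admits unbounded delays under additional hypotheses on them, with stepsizes that depend on the delays. The method of [9] uses a central copy of the whole vector and random choice of coordinates. One can also impose synchronism by a protocol [10], at the cost of making processors wait for each other.

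Here we keep total asynchronism and assume only that $Q^*$ is nonempty, which is necessary for convergence to an optimal price vector. Our results are as follows.

1) In every bounded run of the ARM, the coordinatewise lower and upper limits of the prices *belong to* $P^*$, and every ordered pair in $P^*$ arises in this way (Proposition 5). This contains the main result of [1].

2) Suppose each node chooses the minimizer nearest to its current price. Then every run is bounded. Even when it oscillates, the least price over a sufficiently long window of time converges to an optimal solution (Proposition 6). Call a maximal set of nodes whose price differences are constant on $Q^*$ a *rigid class*. All runs converge if and only if every rigid class with more than one node contains node $N$ (Proposition 7).

3) Suppose that node $N$ also computes, and that node $i$, when lowering its price, stops a fixed distance $\varepsilon_i\ge0$ above the minimizers. All runs converge if and only if every rigid class with more than one node contains a node with $\varepsilon_i>0$, and the limits are exactly optimal (Proposition 8). If all $\varepsilon_i$ are positive, the method therefore converges for every problem that has a dual solution. For this case we also bound the rate of convergence, measured in epochs of the computation (Proposition 9).

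The method in 3) exchanges prices only. It needs no stepsize, clock or acknowledgment, and the $\varepsilon_i$ do not tend to zero.

Several ideas are borrowed. The nearest point rule is used in [4]. Raising prices without ever lowering them is the device of the $\epsilon$-relaxation method [11], [12], which also maintains arc flows and, for convex costs and fixed $\epsilon$, yields an approximate solution. The extreme case $\varepsilon_i=\infty$ of Proposition 8 is a simple adaptation of that device. The point of the proposition is that arbitrarily small $\varepsilon_i$, at one node per class, are enough, although the prices are then not monotone. Passing to lower and upper limits in a monotone scheme is a familiar technique [13]. The general phenomenon that several equilibria permit asynchronous oscillation is studied in [14].

Subscripts refer to nodes. Inequalities, maxima, minima and limits of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

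## 2. Rigid Classes and the Structure of the Optimal Price Set

The following assumption is in force from now on.

**Assumption 1:** The set $Q^*$ is nonempty.

Let $d=\nabla q$, so that

$$d_i(p)=\sum_{(i,j)\in A}\nabla g_{ij}^*(p_i-p_j)-\sum_{(m,i)\in A}\nabla g_{mi}^*(p_m-p_i)-b_i .$$

The function $d_i$ is continuous, nondecreasing in $p_i$, and nonincreasing in every other coordinate. It is unchanged when a multiple of $\mathbf 1$ is added to $p$. Feasibility gives $\sum_i b_i=0$, and hence $\sum_i d_i(p)=0$. Therefore

$$d(p)\ge0\ \text{ or }\ d(p)\le 0\quad\Longrightarrow\quad p\in Q^*. \tag{4}$$

Condition (3) confines each difference $p_i-p_j$, $(i,j)\in A$, to a closed interval. Thus $Q^*$ is the solution set of finitely many inequalities of the form

$$p_i-p_j\ge\gamma,\qquad i\neq j, \tag{5}$$

one for each finite endpoint of these intervals. In particular, $Q^*$ is closed and convex, and it is stable under maxima, minima and addition of multiples of $\mathbf 1$.

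Write $d_i(\xi;p)$ for the value of $d_i$ at the vector obtained from $p$ by replacing $p_i$ with $\xi$. The minimizers of $q$ along the $i$th coordinate form the set

$$R_i(p)=\{\xi\mid d_i(\xi;p)=0\}.$$

Its infimum and supremum, which may be infinite, are denoted by $\underline R_i(p)$ and $\overline R_i(p)$. We first check that the monotonicity property of [1, Proposition 1] does not need compactness.

**Proposition 1:** The set $R_i(p)$ is a nonempty closed interval. If $p\le p'+c\mathbf 1$ for a real number $c$, then

$$\underline R_i(p)\le\underline R_i(p')+c,\qquad \overline R_i(p)\le\overline R_i(p')+c. \tag{6}$$

If $z\in Q^*$, then $\xi\in R_i(z)$ if and only if replacing $z_i$ with $\xi$ gives an element of $Q^*$.

**Proof:** Take $z\in Q^*$ and $r=\|p-z\|_\infty$. Then

$$d_i(z_i-r;p)\le d_i(z-r\mathbf 1)=0=d_i(z+r\mathbf 1)\le d_i(z_i+r;p).$$

The zeros of the continuous nondecreasing function $d_i(\cdot\,;p)$ therefore form a nonempty closed interval, and

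$$d_i(\xi;p)\ge0\iff\xi\ge\underline R_i(p),\qquad d_i(\xi;p)\le0\iff\xi\le\overline R_i(p). \tag{7}$$

If $p\le p'+c\mathbf 1$, then $d_i(\xi;p)\ge d_i(\xi-c;p')$ for all $\xi$, and (6) follows from (7). Finally, for $z\in Q^*$ the minimum of $q$ on a coordinate line through $z$ is the global minimum, which gives the last assertion. Q.E.D.

The next proposition will be used to prove optimality of the lower and upper limits.

**Proposition 2:** Suppose that $x\le y$, $x_N=y_N$, and $d_i(x)\ge0\ge d_i(y)$ for all $i\ne N$. Then $x,y\in Q^*$.

**Proof:** By the hypotheses and convexity,

$$0\le d(x)\cdot(y-x)\le q(y)-q(x)\le d(y)\cdot(y-x)\le0,$$

so equality holds throughout. The convex function $p\mapsto q(p)-d(x)\cdot p$ is minimized at $x$ and has the same value at $y$. Hence $y$ also minimizes it, and $d(y)=d(x)$. It follows that $d_i(x)=d_i(y)=0$ for $i\neq N$. The same holds for $i=N$, because the coordinates of $d$ sum to zero. Q.E.D.

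Call two nodes $i,j$ equivalent if $p_i-p_j$ is constant on $Q^*$. The equivalence classes are the *rigid classes*. A class is *nontrivial* if it has at least two nodes. For example, if $g_{ij}$ is differentiable at $f_{ij}^*$, then (3) puts $i$ and $j$ in the same class. The set $P^*$ is a single point exactly when there is only one class.

**Proposition 3:**

(a) Let $x,y\in Q^*$, and let $S$ be the set of nodes at which $y_i-x_i$ is largest. If $y_i=\underline R_i(y)$ for all $i\in S$, then $S$ contains a nontrivial rigid class.

(b) Let $C$ be a nontrivial rigid class. Then $R_i(z)=\{z_i\}$ for all $i\in C$ and $z\in Q^*$. Moreover, there exist $x,y\in Q^*$ such that $y-x$ is a positive constant on $C$ and is zero outside $C$.

**Proof:** (a) Let $i\in S$. By Proposition 1, any decrease of $y_i$ alone destroys optimality. Hence one of the inequalities (5), say $p_i-p_j\ge\gamma$, holds with equality at $y$. Since $x$ satisfies this inequality, $y_j-x_j\ge y_i-x_i$, and so $j\in S$.

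Repeating this step produces a cycle of at least two nodes of $S$ along which inequalities (5) hold with equality at $y$. Their constants $\gamma$ sum to zero, so they hold with equality at every point of $Q^*$. The cycle therefore lies in a rigid class. Since $y-x$ is constant on that class, the whole class lies in $S$.

(b) Changing $z_i$ alone changes its difference with the price of another node of $C$, and so destroys optimality. Thus $R_i(z)=\{z_i\}$.

Each inequality (5) that involves one node in $C$ and one outside $C$ is strict at some point of $Q^*$, since the two nodes are not equivalent. Averaging gives $x\in Q^*$ at which all such inequalities are strict. We obtain $y$ by adding a sufficiently small positive number to the coordinates of $x$ in $C$. Q.E.D.

## 3. Convergence Analysis of the Unmodified Method

We use the discrete time form of the totally asynchronous model [5, Chapter 6]. A computation in the model of [1] takes this form when its events are numbered in order of completion.

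Node $i$ has price $p_i^t$ at time $t=0,1,\dots$, and $p^t=(p_1^t,\dots,p_N^t)$. It computes at the times in a set $T_i$, and $p_i^{t+1}=p_i^t$ for $t\notin T_i$. At time $t\in T_i$ it reads a vector $p^t(i)$ and produces the *output* $p_i^{t+1}$.

The $i$th coordinate of $p^t(i)$ is $p_i^t$. For a neighbor $j$ of $i$, the $j$th coordinate is either $p_j^\tau$ for some $\tau=\tau_{ij}(t)\in[0,t]$, or the arbitrary initial content of the buffer that $i$ keeps for $j$. In the latter case we put $\tau_{ij}(t)=-1$. The other coordinates have no effect on $R_i$, and we set them equal to $p_j^t$.

**Assumption 2:** For each computing node $i$, the set $T_i$ is infinite, and $\tau_{ij}(t)\to\infty$ along $T_i$ for each neighbor $j$.

A *run* is any execution that satisfies Assumption 2, from any initial prices and buffer contents. In the ARM, node $N$ does not compute and all copies of its price are zero, while

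$$p_i^{t+1}\in R_i(p^t(i)),\qquad t\in T_i,\quad i\ne N. \tag{8}$$

The *nearest point ARM* chooses the element of this interval closest to $p_i^t$. The *maximal ARM* of [1] chooses the upper endpoint.

By an *estimate* of the price of node $j$ we mean its initial price, an initial buffer content for $j$, or an output of $j$. Different computations give different estimates, even if their numerical values agree. An estimate that is initial or was computed before time $t$ is *live* at $t$ if it is the current price, or if it is read at some time $t'\ge t$. An estimate live at $t+1$ is either live at $t$ or was computed at $t$ from estimates live at $t$. We say that a collection of estimates is $\ge x$ if each estimate for node $j$ in it is $\ge x_j$, and likewise for $\le$.

By Assumption 2, each estimate for a computing node is live only for a finite time. We may therefore set $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ at which all live estimates for computing nodes were computed at times $\ge t_k$. The intervals $[t_k,t_{k+1}]$ are the *epochs* of the run. They serve only in the analysis.

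For a bounded run, define

$$\ell=\liminf_{t\to\infty}p^t,\qquad u=\limsup_{t\to\infty}p^t .$$

Assumption 2 implies that, for each $\eta>0$ and all sufficiently large $t\in T_i$,

$$\ell-\eta\mathbf 1\le p^t(i)\le u+\eta\mathbf 1. \tag{9}$$

We first collect three facts that will also be needed in Section 4. They involve the conditions

$$p_i^{t+1}\ge\min\{p_i^t,\ \overline R_i(p^t(i))\}, \tag{10}$$

$$p_i^{t+1}\le\max\{p_i^t,\ \underline R_i(p^t(i))\}. \tag{11}$$

The nearest point ARM satisfies both, and the maximal ARM satisfies (10).

**Proposition 4:** Let Assumptions 1 and 2 hold, with any rule for producing outputs.

(a) Let $z\in Q^*$. If all outputs satisfy (10) and the estimates live at some time are $\ge z$, then so are all estimates live later. The same holds with (11) and $\le z$. A run satisfying both conditions is bounded.

(b) Let $i$ be a computing node in a bounded run. If all its outputs are $\ge\underline R_i(p^t(i))$, then $d_i(\ell)\ge0$. If all its outputs are $\le\overline R_i(p^t(i))$, then $d_i(u)\le0$.

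(c) If a bounded run satisfies (11), $u\in Q^*$, and $\ell_i<u_i$, then $u_i=\underline R_i(u)$.

**Proof:** (a) If $p^t(i)\ge z$, then $\overline R_i(p^t(i))\ge\overline R_i(z)\ge z_i$, so (10) gives $p_i^{t+1}\ge z_i$. The first assertion follows by induction on time, and the second is symmetric. For boundedness, apply them to $z-c\mathbf 1$ and $z+c\mathbf 1$ with $c$ large.

(b) In the first case, (7) and (9) give, for large $t\in T_i$,

$$d_i(p_i^{t+1};\ell-\eta\mathbf 1)\ge d_i(p_i^{t+1};p^t(i))\ge0 .$$

The price is constant between computations, so some subsequence of the outputs tends to $\ell_i$. Passing to the limit along it, and then letting $\eta\to0$, gives $d_i(\ell)\ge0$. The second case is symmetric.

(c) Let $0<\eta<u_i-\ell_i$. There are infinitely many $t$ with $p_i^t\le u_i-\eta<p_i^{t+1}$. For large $t$ of this kind, (11), (9) and (6) give

$$u_i-\eta<p_i^{t+1}\le\underline R_i(p^t(i))\le\underline R_i(u)+\eta .$$

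Hence $u_i\le\underline R_i(u)$. The reverse inequality holds because $u\in Q^*$. Q.E.D.

We can now prove the first of our two main results.

**Proposition 5:** Let Assumptions 1 and 2 hold.

(a) In every bounded run of the ARM, $\ell\in P^*$ and $u\in P^*$.

(b) Every run of the nearest point ARM is bounded. If $P^*$ is compact, every run of the ARM is bounded.

(c) For any $x,y\in P^*$, there is a periodic run of the ARM with $\ell=\min\{x,y\}$ and $u=\max\{x,y\}$.

(d) The limit points of all bounded runs of the ARM are optimal if and only if $P^*$ is a Cartesian product of intervals.

**Proof:** (a) We have $\ell\le u$ and $\ell_N=u_N=0$. By (8) and Proposition 4(b), $d_i(\ell)\ge0\ge d_i(u)$ for $i\ne N$. Proposition 2 gives the result.

(b) The first assertion is contained in Proposition 4(a). If $P^*$ is compact then, being stable under maxima, it has a greatest element $\overline p$. Proposition 1 gives $\overline R_i(\overline p)=\overline p_i$ for $i\ne N$. Choose $c$ so that the initial estimates are $\le\overline p+c\mathbf 1$. By (6), (8) and induction, all outputs satisfy the same bound. The lower bound is symmetric.

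(c) Start with $p^0=x$, and let every buffer for a neighbor $j$ contain $y_j$. Let the nodes $1,\dots,N-1$ take turns in cyclic order. The turn of node $i$ has four steps:

1. Node $i$ computes the output $y_i$.
2. It sends $y_i$ to its neighbors.
3. Each neighbor $j$ sends its current price $x_j$ to node $i$.
4. Node $i$ computes the output $x_i$.

After each turn the price vector is $x$. At the start of each turn of $i$, its buffer for each neighbor $j$ contains $y_j$. This is true at its first turn by the initialization. It is true later because every neighbor other than $N$ has performed step 2 since the previous turn of $i$, and $x_N=y_N=0$. Since $y_i\in R_i(y)$ and $x_i\in R_i(x)$, steps 1 and 4 obey (8). Assumption 2 holds, and $p_i$ alternates between $x_i$ and $y_i$.

(d) If $P^*$ is a product of intervals, it contains all vectors between $\ell$ and $u$, by (a). Conversely, the run in (c) has as a limit point the vector obtained from $x$ by replacing $x_i$ with $y_i$. If all such vectors belong to $P^*$, then $P^*$ is the product of its coordinate projections, which are intervals. Q.E.D.

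When $P^*$ is compact, with least and greatest elements $\underline p$ and $\overline p$, parts (a) and (b) give $\underline p\le\ell\le u\le\overline p$. Together with (9), this is Proposition 3 of [1]. For the maximal ARM started above $\overline p$, Proposition 4(a) adds $\ell\ge\overline p$, so we also recover Proposition 4 of [1]. The run in part (c) performs one operation at a time, and is admissible in the model of [1].

In an oscillating run, $\ell$ need not be a limit point of $p^t$. Nevertheless, each node can recover its coordinate of $\ell$ from its own past prices.

**Proposition 6:** Let Assumptions 1 and 2 hold, and consider a run of the nearest point ARM or a bounded run of the maximal ARM. Let $W_n$ be finite time intervals whose left endpoints tend to infinity, and suppose the number of epochs contained in $W_n$ tends to infinity. Then

$$w^n=\min_{t\in W_n}p^t\ \longrightarrow\ \ell\in P^* .$$

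**Proof:** Clearly $\liminf w^n\ge\ell$. It is enough to show that every subsequence has a further subsequence along which $\limsup w^n\le\ell$.

Let $W_n$ contain $[t_k,t_{k+K}]$, where $k$ and $K$ depend on $n$ and $K\to\infty$. For $r=1,\dots,K$, let $x^r$ be the coordinatewise minimum of the estimates that are live at some time in $[t_{k+r},t_{k+K}]$. For nodes other than $N$, these estimates were computed during $[t_{k+r-1},t_{k+K})$. Hence

$$w^n\le x^1\le\dots\le x^K\le p^{t_{k+K}}. \tag{12}$$

Moreover, for $r<K$ and $i\neq N$, the number $x_i^{r+1}$ is an output computed from a vector $\ge x^r$. Therefore

$$d_i(x_i^{r+1};x^r)\ge0. \tag{13}$$

By (12) and boundedness, we can choose $r=r(n)<K$ so that $\|x^{r+1}-x^r\|_1=O(1/K)$. Pass to a subsequence along which $x^{r(n)}$ tends to a vector $x$. Then $x\le u$ and $x_N=0$, and (13) gives $d_i(x)\ge0$ for $i\ne N$. Since $u\in P^*$, Proposition 2 shows that $x\in P^*$.

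For any $\eta>0$ and large $n$ in the subsequence, the estimates live at $t_{k+K}$ are $\ge x-\eta\mathbf 1$. This vector is in $Q^*$, so Proposition 4(a) gives $\ell\ge x-\eta\mathbf 1$. Thus $\limsup w^n\le x\le\ell$ along the subsequence. Q.E.D.

To choose the windows, one needs some knowledge of how the delays grow. For example, suppose that the delays $t-\tau_{ij}(t)$ and the gaps between computations are $o(t)$. Then $t_{k+1}-t_k=o(t_k)$, so $\min_{t/2\le s\le t}p^s$ converges to an optimal solution. No damping is used, and the delays may be unbounded.

We next determine when the prices themselves converge.

**Proposition 7:** Let Assumption 1 hold. If every nontrivial rigid class contains node $N$, then every run of the nearest point ARM converges to an element of $P^*$. Otherwise the method has a periodic, nonconvergent run with a nonoptimal limit point.

**Proof:** By Proposition 5, $\ell,u\in P^*$. Suppose $\ell\ne u$, and let $S$ be the set of nodes at which $u_i-\ell_i$ is largest. Then $N\notin S$, and Proposition 4(c) gives $u_i=\underline R_i(u)$ on $S$. By Proposition 3(a), $S$ contains a nontrivial rigid class, which does not contain $N$. This proves the first assertion.

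Now let $C$ be a nontrivial class with $N\notin C$. Take $x,y$ from Proposition 3(b), translated so that $x_N=y_N=0$, and form the run of Proposition 5(c). This run obeys the nearest point rule. Indeed, for $i\in C$ the sets $R_i(x)$ and $R_i(y)$ are single points, and for $i\notin C$ the current price $x_i=y_i$ lies in both. The price vector after step 1 at a node of $C$ recurs forever, and it is not optimal because $C$ is rigid. Q.E.D.

## 4. Convergence Analysis of Relaxation with Margins

We now let all $N$ nodes compute, and give node $i$ a fixed *margin* $\varepsilon_i\in[0,\infty]$. For $t\in T_i$, we set

$$p_i^{t+1}=\text{the point of }\big[\,\underline R_i(p^t(i)),\ \overline R_i(p^t(i))+\varepsilon_i\,\big]\text{ closest to }p_i^t. \tag{14}$$

We call this the *margin ARM*. A price that is too low is raised exactly as in the nearest point ARM. A price that is too high is lowered only until it is within $\varepsilon_i$ of the minimizers. The output thus differs from the nearest point output by at most $\varepsilon_i$.

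One might expect an error of the size of the margins in the limit. There is none, because the margins are all on one side, so that (4) applies. The following is our second main result.

**Proposition 8:** Let Assumption 1 hold, and let $H=\{i\mid\varepsilon_i>0\}$. Suppose every nontrivial rigid class meets $H$, as is the case whenever all margins are positive. Then for every run of the margin ARM there is a $p^*\in Q^*$ such that

$$\lim_{t\to\infty}p^t=p^*,\qquad \lim_{t\to\infty}\nabla g_{ij}^*(p_i^t-p_j^t)=f_{ij}^*\quad\text{for all }(i,j)\in A.$$

The vectors $p^t(i)$ also converge to $p^*$. If some nontrivial rigid class does not meet $H$, the method has a periodic, nonconvergent run with a nonoptimal limit point.

**Proof:** Rule (14) satisfies (10) and (11), so the run is bounded. At every node the outputs are $\ge\underline R_i(p^t(i))$. Hence $d(\ell)\ge0$ by Proposition 4(b), and $\ell\in Q^*$ by (4).

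We show next that the price of each node $i\in H$ converges. Put $\eta=\min\{\varepsilon_i,1\}/2$. For large $t\in T_i$, relations (9) and (6) and the optimality of $\ell$ give

$$\overline R_i(p^t(i))+\varepsilon_i\ge\ell_i-\eta+\varepsilon_i\ge\ell_i+\eta .$$

By (14), $p_i^{t+1}\ge\min\{p_i^t,\ell_i+\eta\}$. The sequence $\min\{p_i^t,\ell_i+\eta\}$ is therefore eventually nondecreasing. Its lower limit is $\ell_i$, so it converges to $\ell_i$, and hence so does $p_i^t$. Thus

$$u_i=\ell_i\qquad\text{for all }i\in H. \tag{15}$$

For $i\in H$, relation (15) and $u\ge\ell$ imply $d_i(u)\le d_i(\ell)=0$. For $i\notin H$, the outputs belong to $R_i(p^t(i))$, so $d_i(u)\le0$ by Proposition 4(b). Hence $u\in Q^*$ by (4).

Suppose $\ell\neq u$, and let $S$ be the set of nodes at which $u_i-\ell_i$ is largest. By (15), $S$ does not meet $H$. By Propositions 4(c) and 3(a), it contains a nontrivial rigid class. This contradicts the hypothesis. Hence $\ell=u$, and the stated limits follow from (9) and (3).

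Finally, let $C$ be a nontrivial class that does not meet $H$. Take $x,y$ from Proposition 3(b), and use the construction of Proposition 5(c) with all $N$ nodes taking turns. For $i\in C$, the interval in (14) is $\{y_i\}$ at step 1 and $\{x_i\}$ at step 4. For $i\notin C$, it contains the current price $x_i=y_i$ at both steps. The run therefore obeys (14), and it has a nonoptimal limit point as in Proposition 7. Q.E.D.

To measure the rate of convergence, fix $z^0\in Q^*$ and $D>0$ such that all initial estimates lie between $z^0$ and $z^0+D\mathbf 1$. Let $B$ be the box with these two corners. By Proposition 4(a), all later estimates satisfy the same bounds. We compare the run with the synchronous iteration of the mapping $F$ given by

$$F_i(p)=\max\{p_i,\underline R_i(p)\},\qquad i=1,\dots,N .$$

By (6), $F$ is monotone and is nonexpansive in the maximum norm. It fixes each point of $Q^*$, so it maps $B$ into itself. For $p\in B$, the iterates $F^m(p)$ therefore increase to a fixed point $\Phi(p)$ of $F$, which lies in $Q^*$ by (7) and (4).

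The mapping $\Phi$ is also nonexpansive, so the convergence is uniform on $B$ by Dini's theorem. Let $m(\eta)$ be the least integer $m\ge0$ such that

$$F^m(p)\ge\Phi(p)-\eta\mathbf 1\qquad\text{for all }p\in B .$$

This number depends only on the problem, on $B$ and on $\eta>0$.

**Proposition 9:** Let Assumptions 1 and 2 hold. Suppose that $\varepsilon_i\ge\varepsilon$ for all $i$, where $0<\varepsilon<\infty$, and put

$$K=\big(2m(\varepsilon/2)+3\big)\left\lfloor 2ND/\varepsilon\right\rfloor .$$

(a) In every run of the margin ARM with initial estimates in $B$, no price decreases at or after time $t_K$. For each $\eta>0$, all estimates live at or after time $t_{K+m(\eta)+2}$ are within $\eta$ of the corresponding limiting prices.

(b) If each $\nabla g_{ij}^*$ is piecewise affine with finitely many pieces, there is a constant $\Gamma$, depending only on the problem and on $B$, such that $m(\eta)\le\lceil\Gamma\ln(ND/\eta)\rceil$ for $0<\eta<ND$.

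Part (b) covers quadratic costs with flow bounds. For these, convergence is geometric in the number of epochs, with constants that do not depend on the schedule.

**Proof:** (a) We use the following observation.

> (∗) If $x\in B$ and all estimates live at any time in $[t_k,t_{k+m}]$ are $\ge x$, then those live at $t_{k+m}$ are $\ge F^m(x)$.

To prove it, suppose inductively that the estimates live during $[t_{k+r},t_{k+m}]$ are $\ge F^r(x)$, where $r<m$. An estimate for node $i$ that is live during $[t_{k+r+1},t_{k+m}]$ was computed from such estimates, so it is at least $\underline R_i(F^r(x))$. It is also at least the $i$th coordinate of $F^r(x)$. Hence it is at least the $i$th coordinate of $F^{r+1}(x)$.

*A period without decreases.* Let $m=m(\eta)$, and suppose no price decreases during $[t_k,t_{k+m+2})$. Put $x=p^{t_{k+1}}$. The estimates live at $t_{k+1}$ were computed during $[t_k,t_{k+1})$, so they are $\le x\le\Phi(x)$. Those live during $[t_{k+2},t_{k+m+2}]$ were computed during $[t_{k+1},t_{k+m+2})$, so they are $\ge x$. By (∗) and Proposition 4(a), all estimates live at or after $t_{k+m+2}$ lie between

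$$\Phi(x)-\eta\mathbf 1\quad\text{and}\quad\Phi(x). \tag{16}$$

If $\eta\le\varepsilon$, then from that time on

$$\overline R_i(p^t(i))+\varepsilon_i\ge\Phi_i(x)-\eta+\varepsilon\ge p_i^t,$$

so no price ever decreases again.

*The effect of a decrease.* Let $M=m(\varepsilon/2)$. Suppose that the estimates live at $t_k$ are $\ge z$, where $z\in Q^*\cap B$, and that some price decreases at or after $t_k$. By the preceding argument, some price $p_i$ decreases during $[t_k,t_{k+M+2})$.

Every decrease of $p_i$ at a time $t\ge t_k$ ends at the value

$$\overline R_i(p^t(i))+\varepsilon_i\ge z_i+\varepsilon .$$

Hence $p_i^t\ge z_i+\varepsilon$ for all $t\ge t_{k+M+2}$. Let $x$ be obtained from $z$ by adding $\varepsilon$ to the $i$th coordinate. All estimates live at or after $t_{k+M+3}$ are $\ge x$, and in particular $x\in B$. By (∗), those live at $t_{k+2M+3}$ are $\ge z'$, where

$$z'=\max\{z,\ \Phi(x)-(\varepsilon/2)\mathbf 1\}\in Q^*\cap B .$$

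We have $z'\ge z$ and $z_i'\ge z_i+\varepsilon/2$.

If a price decreased at or after $t_K$, we could apply this step $\lfloor2ND/\varepsilon\rfloor+1$ times in succession, starting from $k=0$ and $z=z^0$. The sum of the coordinates of $z$ would rise by more than $ND$, which is impossible in $B$. This proves the first assertion. The second follows from (16) with $k=K$, since the limit also lies between the two vectors in (16).

(b) We use Robinson's theorem [15] that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $d^{-1}$ at zero, it gives $\kappa,\rho>0$ such that

$$\operatorname{dist}_\infty(p,Q^*)\le\kappa\|d(p)\|_1\qquad\text{whenever }\|d(p)\|_1\le\rho .$$

After enlarging $\kappa$, this inequality holds throughout the bounded set $B$.

Let $p\in B$. If $z\in Q^*$ and $r=\|p-z\|_\infty$, monotonicity gives $p\le\Phi(p)\le z+r\mathbf 1\le p+2r\mathbf 1$. Therefore

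$$\|\Phi(p)-p\|_1\le2N\kappa\|d(p)\|_1 .$$

Let $L$ be a common Lipschitz constant of the functions $d_i(\cdot\,;p)$. If $d_i(p)<0$, then $d_i(F_i(p);p)=0$. Since the coordinates of $d$ sum to zero,

$$\|d(p)\|_1=2\sum_i\max\{0,-d_i(p)\}\le2L\|F(p)-p\|_1 .$$

Put $\Gamma=\max\{2,4N\kappa L\}$. Since $p\le F(p)\le\Phi(p)$, we obtain

$$\|\Phi(p)-F(p)\|_1=\|\Phi(p)-p\|_1-\|F(p)-p\|_1\le(1-1/\Gamma)\|\Phi(p)-p\|_1 .$$

Finally, $\Phi(F(p))=\Phi(p)$, so iteration gives $\|\Phi(p)-F^m(p)\|_1\le ND\,e^{-m/\Gamma}$. Q.E.D.

We close by applying these results to the network that was used in [1] to exhibit nonconvergence.

**Example:** Take three nodes, zero supplies, and the arc costs

$$g_{12}(f)=f^2,\qquad g_{23}(f)=g_{31}(f)=|f|+f^2 .$$

Then $Q^*=\{p\mid p_1=p_2,\ |p_1-p_3|\le1\}$, and the rigid classes are $\{1,2\}$ and $\{3\}$.

With simultaneous computations and no delays, the ARM started at $(-1,1,0)$ alternates between this vector and $(1,-1,0)$. Neither is optimal, but $\ell=(-1,-1,0)$ and $u=(1,1,0)$ are, as Proposition 5 requires. Proposition 7 identifies the cause of the oscillation: the class $\{1,2\}$ does not contain the node whose price is fixed. If the price of node 1 is fixed instead, every run of the nearest point ARM converges.

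Now give each node the margin $\varepsilon=2/n$, where $n$ is a positive integer, and keep the same schedule and starting point. The price $p_3$ remains zero. After $k\le n$ steps, the other two prices are $1$ and $-1+k\varepsilon$, in alternating order. The optimal vector $(1,1,0)$ is reached after exactly $2/\varepsilon$ steps, each of which is an epoch. Since $m(\varepsilon/2)=O(\ln(1/\varepsilon))$ here, the factor $1/\varepsilon$ in Proposition 9 cannot be dropped.

Finally, replace $g_{12}$ with $|f|+f^2$. Then $P^*$ is the hexagon given by $p_3=0$, $|p_1|\le1$, $|p_2|\le1$ and $|p_1-p_2|\le1$, and all rigid classes are trivial. By Proposition 5(d), some runs of the ARM have nonoptimal limit points. By Proposition 7, every run of the nearest point ARM converges to an optimal solution.
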